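\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\dirs}{\mathbb{D}}
\newcommand{\ap}{\mathit{AP}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\eff}{\mathit{eff}}
\newcommand{\halt}{\mathit{stop}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}

\title{On Conformant Plans as Prefixes:\\
A Short Proof for $\exists^*\forall^*$ Reachability Hyperproperties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beutner and Finkbeiner encode the model-checking problem for
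$\exists^*\forall^*$ HyperLTL formulas with a reachability body as a conformant
planning problem. We give a short, self-contained proof that their
explicit-state encoding is sound and complete. Instead of translating between
finite plans and infinite paths, we run the planning problem on an infinite
sequence of actions. Its executions are then tuples of paths by definition, and
one elementary lemma says when the sequence has a conformant prefix. The same
lemma proves their converse encoding correct when goal states are absorbing,
that is, when all actions are applicable there and preserve the goal. A
three-state example shows that the converse theorem fails under the weaker
assumption with which it was stated. Adding one state and one action makes the
converse reduction correct for every explicit-state planning problem.
\end{abstract}

\section{Introduction}

In this paper, we simplify the proof of a theorem of Beutner and
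Finkbeiner~\cite{BF25} that connects planning without observations to the
verification of hyperproperties.

\paragraph{Conformant Planning}
A conformant plan is a finite list of actions, fixed in advance, that ends in a
goal state however the non-determinism of the actions is resolved~\cite{GB96}.

\paragraph{Hyperproperties}
A hyperproperty constrains several runs of a system jointly~\cite{CS08}. In the
logic HyperLTL~\cite{CFKMRS14}, for instance,
$\exists\pi_1.\forall\pi_2.\,\psi$ asks for one infinite path that stands in the
temporal relation $\psi$ to every path of the system.

\paragraph{From Model-Checking to Planning}
Let $\calT$ be a finite transition system and $\varphi$ an $\exists^*\forall^*$
formula whose body is a reachability property. Beutner and Finkbeiner construct
a planning problem that has a conformant plan exactly if
$\calT\models\varphi$~\cite[Theorem~1]{BF25}. Their proof consists of two
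simulations. The first unrolls a plan into finite paths, completes these to
infinite ones, and follows them through the plan by induction. The second cuts
the witness paths at a global bound, completes each finite execution to a tuple
of infinite paths, and compares automaton runs. The existence of the bound is
attributed to finiteness without further argument.

\paragraph{Plans as Prefixes}
Both simulations are there to compare a finite object with an infinite one. We
avoid them by fixing an \emph{infinite} action sequence $x$. An execution of $x$
is then just a tuple of paths together with its automaton run, so no path has to
be cut or completed. What remains is a question about planning alone: when is
some prefix of $x$ conformant?

In general, plans for individual states cannot be merged into a plan for a set
of states, which is why planners search over such sets~\cite{BG00}. Prefixes of
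one sequence, however, can be merged: if goal states are absorbing, the longest
prefix serves for all. This lets us answer the question by following a single
state for a single step (Lemma~\ref{lem:prefix}). Soundness and completeness
then follow together (Theorem~\ref{thm:main}), for the encoding and under the
hypotheses of~\cite{BF25}. These two short proofs are the entire argument, and
they invoke no outside result.

\paragraph{From Planning to Model-Checking}
The converse encoding~\cite[Theorem~2]{BF25} was justified by two further
simulations. Our lemma replaces these too, provided that goal states are
absorbing (Theorem~\ref{thm:converse}). This is more than~\cite{BF25} assumes,
and we show that the statement there is false as it stands
(Example~\ref{ex:counter}). A stop action restores the reduction for all planning
problems (Corollary~\ref{cor:stop}). All our results concern explicit-state
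representations. We do not treat the symbolic variants
of~\cite[Section~6]{BF25}.

\section{Related Work}

\paragraph{Hyperproperties and Planning}
Both encodings studied here are due to Beutner and Finkbeiner~\cite{BF25}. They
build on an earlier reduction by the same authors, which targets contingent
planning and is sound but incomplete~\cite{BF24}. The standard complete method
for HyperLTL handles a quantifier alternation by complementing a B\"uchi
automaton~\cite{FRS15}. Our proof performs no operation on automata.

\paragraph{Infinite Plans}
Viewing a plan as an infinite word is an established idea. De Giacomo and
Vardi~\cite{DV99} use it, together with B\"uchi automata, to plan for temporally
extended goals under incomplete information. We borrow this view, but use it
only to reason about ordinary finite plans.

\paragraph{Games and K\"onig's Lemma}
That a target which is surely reached under finite branching is reached in
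bounded time is a classical consequence of K\"onig's lemma~\cite{K27}. Our
Lemma~\ref{lem:prefix} is an instance of this principle, and its proof is
K\"onig's successor-by-successor argument, carried out directly on planning
states. We claim no novelty for the principle. Our contribution is to arrange
the correctness proofs so that, beyond the definitions, they need nothing else.
For games of imperfect information with observable objectives, Chatterjee et
al.~\cite[Lemmas~3.2 and~3.3]{CDHR07} combine K\"onig's lemma with a subset
construction and two translations of strategies. Carayol et
al.~\cite[Proposition~1]{CLS15} bound the time to reach a target in stochastic
games by forming a limit of counter-strategies. These results cover more general
games, and we need neither construction.

\section{Preliminaries}

We use the setting of~\cite{BF25}. Prefixes are finite and may be the empty word
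$\varepsilon$.

\subsection{Conformant Planning}

A \emph{planning problem} $\calP=(S,s_0,G,\calO)$ has a finite state set $S$, an
initial state $s_0$, goal states $G\subseteq S$, and a finite non-empty action
set $\calO$. An action $a$ is applicable in the states of a set
$\pre_a\subseteq S$, and assigns to each of them a non-empty set of outcomes
$\eff_a(s)\subseteq S$. For $T\subseteq S$ and $u\in\calO^*$, put
\[
  \sem{T,\varepsilon}:=T,\qquad
  \sem{T,au}:=\sem{\textstyle\bigcup_{s\in T}\eff_a(s),\,u},
\]
where $\sem{T,au}$ is undefined if $T\not\subseteq\pre_a$. A \emph{plan}
$u\in\calO^*$ is \emph{conformant} if $\sem{\{s_0\},u}$ is defined and contained
in $G$.

We call $\calP$ \emph{total} if $\pre_a=S$ for every action $a$. We call $G$
\emph{absorbing} if $g\in\pre_a$ and $\eff_a(g)\subseteq G$ for all $g\in G$ and
$a\in\calO$. In a total problem, an \emph{execution} of
$x=a_1a_2\cdots\in\calO^\omega$ is an infinite sequence $s_0s_1\cdots$ that
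starts in the initial state and satisfies $s_k\in\eff_{a_k}(s_{k-1})$ for all
$k\ge1$.

\subsection{Transition Systems}

A \emph{transition system} $\calT=(L,l_{\mathit{init}},\dirs,\kappa,\ell)$ has a
finite set $L$ of locations, an initial location $l_{\mathit{init}}$, a finite
non-empty set $\dirs$ of directions, a transition function
$\kappa:L\times\dirs\to L$, and a labeling $\ell:L\to2^{\ap}$ with atomic
propositions. Each sequence $d_1d_2\cdots\in\dirs^\omega$ determines a
\emph{path} $p$ by $p(0)=l_{\mathit{init}}$ and $p(k)=\kappa(p(k-1),d_k)$, and
these are all the paths of $\calT$. When the directions do not matter, we just
list the successors of each location.

\subsection{HyperLTL}

An $\exists^*\forall^*$ formula has the form
\[
  \varphi=\exists\pi_1\ldots\exists\pi_n.\,
          \forall\pi_{n+1}\ldots\forall\pi_{n+m}.\,\psi,
\]
where the \emph{body} $\psi$ is an LTL formula over atoms $c_{\pi_i}$ with
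$c\in\ap$. We write $\Diamond$ for ``eventually''. Let $\Sigma$ be the alphabet
of all sets of atoms. A tuple of locations has the letter
\[
  \lambda(l_1,\ldots,l_{n+m}):=\{c_{\pi_i}\mid 1\le i\le n+m,\ c\in\ell(l_i)\}.
\]
Applying $\lambda$ at each position turns a tuple of paths into a word in
$\Sigma^\omega$, and the tuple \emph{satisfies} $\psi$ if this word does. Paths
$p_1,\ldots,p_n$ are \emph{witnesses} if $(p_1,\ldots,p_{n+m})$ satisfies $\psi$
for all paths $p_{n+1},\ldots,p_{n+m}$. We write $\calT\models\varphi$ if
witnesses exist.

\section{Conformant Plans as Prefixes}

The following lemma is the only place where we pass between finite and infinite
behavior.

\begin{lemma}[Prefix Lemma]\label{lem:prefix}
Let $\calP$ be total with an absorbing goal set $G$. A sequence
$x\in\calO^\omega$ has a conformant prefix if and only if every execution of $x$
visits $G$.
\end{lemma}

\begin{proof}
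Write $x=a_1a_2\cdots$. If $a_1\cdots a_k$ is conformant, then every execution
satisfies $s_k\in\sem{\{s_0\},a_1\cdots a_k}\subseteq G$.

For the converse, say that $y\in\calO^\omega$ \emph{solves} a state $s$ if
$\sem{\{s\},u}\subseteq G$ for some prefix $u$ of $y$. As $G$ is absorbing, all
longer prefixes then work too. We observe:
\begin{equation}
  \text{if $y$ solves every state in $\eff_a(s)$, then $ay$ solves $s$.}
  \tag{$*$}
\end{equation}
Indeed, choose a prefix for each of these finitely many states. The longest one,
$u$, gives $\sem{\{s\},au}=\bigcup_{t\in\eff_a(s)}\sem{\{t\},u}\subseteq G$.

If $x$ has no conformant prefix, it does not solve $s_0$. Applying the
contrapositive of $(*)$ repeatedly yields an execution $s_0s_1\cdots$ of $x$
such that, for every $k$, the suffix $a_{k+1}a_{k+2}\cdots$ does not solve
$s_k$. This execution avoids $G$, because every sequence solves a goal state
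with $u=\varepsilon$.
\end{proof}

\section{Hyperproperty Model-Checking as Planning}

Fix $\calT$ and $\varphi$ as above.

\paragraph{Reachability Bodies}
As in~\cite{BF25}, the body $\psi$ is a \emph{reachability property}. This means
that there is a deterministic finite automaton $\calA=(Q,q_0,\delta,F)$, with
$\delta:Q\times\Sigma\to Q$, whose run on an infinite word visits $F$ exactly if
the word satisfies $\psi$. The states in $F$ are taken to be sinks, which does
not affect whether a run visits $F$.

\paragraph{Planning Encoding}
The encoding runs $n+m$ copies of $\calT$ alongside $\calA$. An action steers
the first $n$ copies and leaves the others to non-determinism.

\begin{definition}[{\cite[Definition~3]{BF25}}]\label{def:enc}
The planning problem $\calP_{\calT,\varphi}$ has states $L^{n+m}\times Q$,
initial state $\langle l_{\mathit{init}},\ldots,l_{\mathit{init}},q_0\rangle$,
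goal set $G=L^{n+m}\times F$, and actions $\dirs^n$. Every action is applicable
everywhere. The outcomes of $(d_1,\ldots,d_n)$ in
$\langle l_1,\ldots,l_{n+m},q\rangle$ are the states
\[
  \big\langle \kappa(l_1,d_1),\ldots,\kappa(l_{n+m},d_{n+m}),\,
  \delta(q,\lambda(l_1,\ldots,l_{n+m}))\big\rangle
  \quad\text{with } d_{n+1},\ldots,d_{n+m}\in\dirs .
\]
\end{definition}

\begin{theorem}[Soundness and Completeness; {\cite[Theorem~1]{BF25}}]
\label{thm:main}
Let $\calT$ be a transition system and $\varphi$ an $\exists^*\forall^*$ formula
with a reachability body. Then $\calP_{\calT,\varphi}$ has a conformant plan if
and only if $\calT\models\varphi$.
\end{theorem}

\begin{proof}
The problem is total, and $G$ is absorbing because the states in $F$ are sinks.
A sequence $x\in(\dirs^n)^\omega$ consists of $n$ sequences of directions, so it
determines paths $p_1,\ldots,p_n$. By Definition~\ref{def:enc}, the executions
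of $x$ are exactly the sequences
\[
  \big(\langle p_1(k),\ldots,p_{n+m}(k),q_k\rangle\big)_{k\ge0},
\]
where $p_{n+1},\ldots,p_{n+m}$ are arbitrary paths and $q_0q_1\cdots$ is the run
of $\calA$ on the word of $(p_1,\ldots,p_{n+m})$. Such an execution visits $G$
iff this tuple satisfies $\psi$. Hence, by Lemma~\ref{lem:prefix},
\[
  \text{$x$ has a conformant prefix}
  \iff \text{$p_1,\ldots,p_n$ are witnesses.}
\]
Every plan is a prefix of some $x$, and every $n$-tuple of paths is determined
by some $x$. The theorem follows.
\end{proof}

\paragraph{Beyond Finite State Spaces}
We used finiteness only to pick a longest prefix in $(*)$, and for this it
suffices that each set $\eff_a(s)$ is finite. Theorem~\ref{thm:main} therefore
remains true for infinite $L$, as long as $\dirs$ is finite.

\section{Conformant Planning as a Hyperproperty}

Now fix a planning problem $\calP=(S,s_0,G,\calO)$. Let $\calP^\bot$ be the
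total problem obtained by adding a non-goal state $\bot$ and setting
$\eff_a(s):=\{\bot\}$ whenever $s\notin\pre_a$, in particular for $s=\bot$. If
$\sem{\{s_0\},u}$ is defined in $\calP$, it has the same value in $\calP^\bot$.
Otherwise its value in $\calP^\bot$ contains $\bot$. The two problems thus have
the same conformant plans. In terms of $\calP^\bot$, the converse encoding reads
as follows.

\begin{definition}[{\cite[Definitions~4 and~5]{BF25}}]
The system $\calT_\calP$ has locations $(S\cup\{\bot\})\times\calO$ and starts
in $(s_0,a_0)$ for some fixed action $a_0$. The successors of $(s,a)$ are the
pairs $(s',a')$ such that $s'\in\eff_{a'}(s)$ in $\calP^\bot$. The location
$(s,a)$ is labeled with $\mathit{act}_a$, and also with $\mathit{goal}$ if
$s\in G$. The formula is
\[
  \varphi_\calP:=\exists\pi_1.\forall\pi_2.\ \Diamond\mathit{goal}_{\pi_2}\lor
  \Diamond\bigvee_{a\in\calO}
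  \neg\big((\mathit{act}_a)_{\pi_1}\leftrightarrow(\mathit{act}_a)_{\pi_2}\big).
\]
\end{definition}

\begin{theorem}[Soundness and Completeness]\label{thm:converse}
Let $\calP$ have an absorbing goal set. Then $\calP$ has a conformant plan if
and only if $\calT_\calP\models\varphi_\calP$.
\end{theorem}

\begin{proof}
The paths of $\calT_\calP$ are the sequences $(s_0,a_0)(s_1,a_1)\cdots$ in which
$s_0s_1\cdots$ is an execution of $x=a_1a_2\cdots$ in $\calP^\bot$. Every
$x\in\calO^\omega$ occurs, since outcome sets are non-empty. The second disjunct
of $\varphi_\calP$ holds iff the two paths carry different action sequences. So
$\varphi_\calP$ says that, for some $x$, all executions of $x$ visit $G$. By
Lemma~\ref{lem:prefix}, this holds iff $\calP^\bot$, and equivalently $\calP$,
has a conformant plan.
\end{proof}

\paragraph{Inapplicable Actions in Goal States}
Theorem~2 of~\cite{BF25} assumes only that \emph{applicable} actions preserve
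the goal. This is not enough, since the executions may all visit the goal
without ever being there at the same time.

\begin{example}\label{ex:counter}
Let $S=\{s_0,t,g\}$ and $G=\{g\}$, with a single action $a$ given by
\[
  \pre_a=\{s_0,t\},\qquad \eff_a(s_0)=\{t,g\},\qquad \eff_a(t)=\{g\}.
\]
No action is applicable in $g$, so the assumption of~\cite{BF25} holds. The
plans $\varepsilon$ and $a$ lead to $\{s_0\}$ and $\{t,g\}$, and the result of
any longer plan is undefined. There is thus no conformant plan. However, the
only paths of $\calT_\calP$ have the state sequences $s_0\,g\,\bot^\omega$ and
$s_0\,t\,g\,\bot^\omega$. Both visit $g$, so $\calT_\calP\models\varphi_\calP$.
\end{example}

\paragraph{Arbitrary Planning Problems}
The remedy is the familiar device of letting the plan announce its end (see,
e.g.,~\cite[Section~3]{CLS15}). Obtain $\calP'$ from $\calP$ by adding a state
$\top$ and an action $\halt$. Every action is applicable in $\top$ and stays
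there. The action $\halt$ is applicable exactly in $G\cup\{\top\}$ and has
$\top$ as its only outcome. The goal set of $\calP'$ is $\{\top\}$.

\begin{corollary}\label{cor:stop}
An arbitrary planning problem $\calP$ has a conformant plan if and only if
$\calT_{\calP'}\models\varphi_{\calP'}$.
\end{corollary}

\begin{proof}
If $u$ is conformant for $\calP$, then $u\cdot\halt$ is conformant for $\calP'$.
Conversely, a conformant plan for $\calP'$ must contain $\halt$. The part before
the first $\halt$ stays within $S$ and leads into $\pre_{\halt}\cap S=G$, so it
is conformant for $\calP$. As $\{\top\}$ is absorbing,
Theorem~\ref{thm:converse} applies to $\calP'$.
\end{proof}

\section{Conclusion}

For $\exists^*\forall^*$ formulas with a reachability body, an infinite action
sequence describes witnesses exactly if one of its prefixes is a conformant
plan. Beyond reading the definitions, the proof rests on one observation: among
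finitely many prefixes of a word, the longest serves for all. The same
observation proves the converse encoding correct for absorbing goals, and a stop
action reduces every other planning problem to that case.

\end{document}
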